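\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\bP{{\bf P}}
\def\bE{{\bf E}}
\def\C{{\mathbb C}}
\def\cM{{\mathcal M}}
\def\cK{{\mathcal K}}
\def\ux{\underline{x}}
\def\hth{\hat\theta}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal detection of a disorder of given size\\ in Markov and quantum sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence switches between two known transition laws at an unknown moment. Only the size of the change is restricted: given any past, the Hellinger affinity of the two laws is at least $c\in(0,1)$. We find the largest probability of identifying the moment exactly, guaranteed for all its values, that any dependence structure permits. It is attained by a Markov chain of renewal type. As $c\to1$ it is asymptotically $e/2$ times the best value for i.i.d.\ segments. The same number is the value of the best strategy which measures on arrival, with classical feedback, qubits switching between two known pure states of overlap $c$.

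For this source we also solve two on-line problems with quantum memory. The best guaranteed probability of identifying the moment with delay at most $d$ is $(1-c^2)\bigl(\sum_{j\le d}\binom{2j}{j}^2(c/4)^{2j}\bigr)^2$. Under a bound on the false alarm hazard, one explicit rule maximizes the conditional probability of detection within $d$ steps for all moments of change at once. Both rules use a memory of dimension $d+1$. For every $c$ and all large $d$, the first one beats every strategy which measures on arrival.
\end{abstract}

\section{Introduction}
The subject of this paper is the probability maximizing form of Shiryaev's disorder problem \cite{shi}. An observed sequence changes its law at a moment $\theta$, and a procedure is judged by the probability that it hits $\theta$ or a prescribed neighbourhood of $\theta$. Bojdecki \cite{boj} introduced this criterion for independent observations. Sarnowski and Szajowski \cite{ss} characterized the optimal stopping rule when one Markov kernel is replaced by another. Minimax versions are treated in \cite{pk,mou,sst,th}, and the retrospective problem goes back to Hinkley \cite{hin}.

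In these works the two laws are given in advance. The passage from \cite{boj} to \cite{ss} raises a further question: if the size of the change in one step is fixed, how much can dependence help, and which dependence helps most? We measure the size by the Hellinger affinity. The admissible models then have a physical meaning. They are exactly the records of an observer who receives qubits, in one pure state before $\theta$ and in another afterwards, and who chooses each measurement in the light of the earlier outcomes.

The question is therefore also a question about the quantum change point of Sent\'{\i}s et al.\ \cite{sbc}. They found the limiting success probability when the whole sequence is stored and measured jointly. They also examined particular strategies which measure each system on arrival, including a Bayesian one which is optimal step by step, and found them inferior. To our knowledge the best such strategy has not been determined, nor has the best performance under a deadline. A gap is not obvious beforehand. Feedback attains the joint optimum for two pure hypotheses \cite{dol,acin}, and also for unambiguous identification of a change point in a range of overlaps \cite{smm}. The mean delay criterion is studied in \cite{fhc} and change intervals in \cite{cm}.

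We determine the best probability of exact identification, in the worst case over $\theta$, among all dependent sequences with one-step affinity at least $c$. A Markov chain of the kind considered in \cite{ss} is extremal. As $c\to1$ its value is asymptotic to $e(1-c^2)$, against $2(1-c^2)$ for i.i.d.\ segments. For two known pure states and an observer with quantum memory we then solve in closed form, for every deadline $d$, the problem of exact identification and the problem of detection under a bound on the false alarm hazard. The first solution rests on Landau's extremal problem for bounded analytic functions \cite{lan}. Its value is obtained by truncating the series of the elliptic integral found in \cite{sbc}. For a fixed geometric prior we obtain only two-sided bounds on the probability of identification; they meet as the disorder becomes rare.

Section \ref{form} sets up the three problems and Section \ref{sol} solves them. Section \ref{ex} contains special cases and numerical values. Three comparison results are proved in the appendix.

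\section{Formulation of the problem}\label{form}
Fix $\gamma\in(0,\pi/2)$ and put $c=\cos\gamma$, $s=\sin\gamma$. We write $\bP_k$ for probabilities given $\theta=k$, where $k=1,2,\ldots,\infty$, and $\bP$ for their mixture under the prior
\[
\bP(\theta=k)=p^{k-1}q,\qquad q=1-p\in(0,1).
\]

Let $X_0,X_1,\ldots$ take values in a standard Borel space. The law of $X_0$ does not depend on $\theta$. Given the past $\ux=(x_0,\ldots,x_{n-1})$, the variable $X_n$ has density $f^0_{\ux}$ if $n<\theta$ and $f^1_{\ux}$ if $n\ge\theta$. The dominating measure $\mu$ may depend on $\ux$. Let $\cM(c)$ be the class of models for which
\begin{equation}\label{aff}
\int\sqrt{f^0_{\ux}f^1_{\ux}}\,d\mu\ge c\qquad\text{for every past }\ux .
\end{equation}
The model is Markov if the densities depend only on $x_{n-1}$. It has i.i.d.\ segments if they do not depend on $\ux$. The first problem is to find
\begin{equation}\label{P1}
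\sup_{\cM(c)}\ \sup_{\hth}\ \inf_{k\ge1}\bP_k(\hth=k),
\end{equation}
where the estimator $\hth$ may use the whole sequence.

Next let $\psi_0,\psi_1\in\C^2$ be unit vectors with $\langle\psi_0,\psi_1\rangle=c$. A quantum source emits $\psi_0$ before $\theta$ and $\psi_1$ from $\theta$ on. Given $\theta=k$, its first $n$ systems are in the state
\[
\Psi_k^n=\psi_0^{\otimes(k-1)}\otimes\psi_1^{\otimes(n-k+1)}\quad(k\le n),\qquad \Psi_k^n=\psi_0^{\otimes n}\quad(k>n).
\]
A \emph{quantum stopping rule} $\tau$ is a sequence of operators $C_n$ on $(\C^2)^{\otimes n}$ with
\[
C_0=1,\qquad 0\le C_n\le C_{n-1}\otimes I,\qquad \bP_k(\tau>n)=\langle\Psi_k^n,C_n\Psi_k^n\rangle .
\]
We put $M_n=C_{n-1}\otimes I-C_n$. Every sequential experiment, with any memory and randomization, defines such a rule.

Let $d\in\{0,1,2,\ldots\}$. The second problem is to find
\begin{equation}\label{P2}
\sup_\tau\ \inf_{k\ge1}\bP_k(\tau=k+d).
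\end{equation}
This is the problem of naming $\theta$ correctly not later than at $\theta+d$. Indeed, an observer who announces $\hth$ in time can wait and stop at $\hth+d$, and one who stops at $\tau$ can announce $\tau-d$.

In the third problem only a timely alarm is required. For $\alpha\in[0,1)$ and $k\ge1$ we look for
\begin{equation}\label{P3}
\sup\bigl\{\bP_k(\tau\le k+d\mid\tau\ge k):\ \bP_\infty(\tau=n\mid\tau\ge n)\le\alpha\text{ for all }n\ge1\bigr\}.
\end{equation}

The answers are expressed by the following functions. For $t=(t_1,t_2,\ldots)$ with $0\le t_i\le\pi/2-\gamma$ let
\[
A_n=\prod_{i=1}^n\cos^2(t_i+\gamma),\quad B_n=\prod_{i=1}^n\cos^2t_i,\quad A=\sum_{n\ge0}A_n,\quad B=\lim_nB_n,
\]
with empty products equal to one, and put
\begin{equation}\label{g}
g(c)=\max_t\frac BA .
\end{equation}
The maximum exists: the set of sequences is compact, $B$ is upper semicontinuous, and $A$ is continuous because $A_n\le c^{2n}$. The choice $t=0$ gives $g(c)\ge s^2$. Finally let
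\[
\ell_j=\binom{2j}{j}\Bigl(\frac c4\Bigr)^j,\qquad G_d=\sum_{j=0}^d\ell_j^2 .
\]
The $\ell_j$ are the Taylor coefficients of $(1-cz)^{-1/2}$, and
\[
G_\infty=\frac2\pi\int_0^{\pi/2}\frac{dx}{\sqrt{1-c^2\sin^2x}} .
\]

\section{Solution of the problem}\label{sol}
We begin with the link between the two settings. It is a standard property of fidelity (see \cite{nc}).

\begin{lemma}\label{link}
Two densities $f^0,f^1$ are the outcome laws of one measurement in the states $\psi_0,\psi_1$ if and only if $\int\sqrt{f^0f^1}\,d\mu\ge c$.
\end{lemma}
\begin{proof}
Let $E$ be such a measurement and $\nu(D)=\langle\psi_0,E(D)\psi_1\rangle$. For all $a>0$ we have $|\nu(D)|\le\frac12\int_D(af^0+f^1/a)\,d\mu$. Hence $|d\nu/d\mu|\le\sqrt{f^0f^1}$, while $\nu$ has total mass $c$.

Conversely, let the affinity be $c'\ge c$ and take unit vectors with $\langle\chi_0,\chi_1\rangle=c/c'$. The map $\psi_i\mapsto\sqrt{f^i}\otimes\chi_i$ is an isometry into $L^2(\mu)\otimes\C^2$. Apply it and measure the position in $L^2(\mu)$.
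\end{proof}

Thus $\cM(c)$ is the class of records of strategies which measure each system once, on arrival, with arbitrary classical feedback.

To bound (\ref{P1}) we use quadratic majorants, in the manner of Burkholder's method \cite{bur}. They are indexed by the time since the last reset of Page's statistic \cite{page}. For numbers $a_n,b_n\ge0$ write
\[
\Phi_n(x)=(a_nx-b_n)^2,\qquad Q_n(x)=a_n^2x^2-2ca_nb_nx+b_n^2=(a_nx-cb_n)^2+s^2b_n^2 .
\]

\begin{lemma}\label{bound}
Let $N\ge1$, $\beta>0$ and $C\ge1$. Suppose that for all $x\ge0$
\begin{equation}\label{cert}
\begin{gathered}
Q_1(1)\le\beta,\qquad Q_n(x)\le\Phi_{n-1}(x)+\beta\quad(2\le n\le N),\\
\Phi_n(x)\ge x^2-C\quad(1\le n\le N).
\end{gathered}
\end{equation}
Then for every model in $\cM(c)$, every estimator and $0\le n\le N$,
\[
\sum_{k=1}^{n+1}\bP_k(\hth=k)\le\beta n+C .
\]
\end{lemma}
\begin{proof}
Let $L_n^k$ be the density of $X_1,\ldots,X_n$ given $X_0$ under $\bP_k$. Integrals below are taken over $x_1,\ldots,x_n$ and the law of $X_0$. Put
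\[
y_n=\sqrt{L_n^{n+1}},\qquad z_n=\max_{k\le n+1}\sqrt{L_n^k}.
\]
Then $y_0=z_0=1$, $\int y_n^2=1$ and
\begin{equation}\label{rec}
y_{n+1}=y_n\sqrt{f^0},\qquad z_{n+1}=\max\{z_n\sqrt{f^1},\,y_{n+1}\}.
\end{equation}
The conditional law of the observations after time $n$ is the same under $\bP_1,\ldots,\bP_{n+1}$. Therefore
\begin{equation}\label{ml}
\sum_{k=1}^{n+1}\bP_k(\hth=k)\le\int z_n^2 .
\end{equation}

Let $\nu_n=0$ if $z_n=y_n$, and $\nu_n=\nu_{n-1}+1$ otherwise. Let $H_n=0$ if $\nu_n=0$, and $H_n=(a_{\nu_n}z_n-b_{\nu_n}y_n)^2$ otherwise. For $n<N$ and $j=\nu_n+1$, formula (\ref{rec}) gives
\[
H_{n+1}\le\bigl(a_jz_n\sqrt{f^1}-b_jy_n\sqrt{f^0}\bigr)^2 .
\]
By (\ref{aff}) the integral of the right side over $x_{n+1}$ is at most
\[
a_j^2z_n^2-2ca_jb_jz_ny_n+b_j^2y_n^2\le H_n+\beta y_n^2 .
\]
The last step is the homogeneous form of (\ref{cert}), which extends to $y_n=0$ by continuity; for $j=1$ it uses $z_n=y_n$. Hence $\int H_n\le\beta n$. Finally $z_n^2\le H_n+Cy_n^2$, and (\ref{ml}) gives the assertion.
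\end{proof}

Sharp majorants come from the optimality conditions for (\ref{g}).

\begin{lemma}\label{foc}
Let $1\le N\le\infty$, and let $t$ maximize $B/A$ among the sequences with $t_i=0$ for $i>N$. Then for every integer $1\le n\le N$ we have $0<t_n<\pi/2-\gamma$ and
\[
\frac{\tan t_n}{\tan(t_n+\gamma)}=\xi_n,\qquad\text{where }\ \xi_n=\frac1A\sum_{i\ge n}A_i .
\]
\end{lemma}
\begin{proof}
By induction we may assume $A_{n-1}>0$. As a function of $t_n$ we have $A=A'+A''\cos^2(t_n+\gamma)$ with $A',A''>0$. Hence
\[
\frac{\partial}{\partial t_n}\log\frac BA=-2\tan t_n+\frac{A''}{A}\sin(2t_n+2\gamma).
\]
This is positive at $0$ and negative at $\pi/2-\gamma$. So $t_n$ is an interior point and the derivative vanishes there, which is the stated equation.
\end{proof}

\begin{lemma}\label{sharp}
Let $N\ge s^{-2}$ be an integer and let $\beta$ be the maximal value of $B/A$ in Lemma \ref{foc}. Then there are $a_n,b_n\ge0$ satisfying (\ref{cert}) with $C=\beta/s^2$.
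\end{lemma}
\begin{proof}
Take the maximizing sequence, so that $B=B_N=\beta A$. For $0\le n\le N$ put
\[
x_n=\sqrt{B_n/A_n},\qquad w_n=\frac{B(1-\xi_n)}{A_n}=\beta\sum_{i<n}\frac{A_i}{A_n}.
\]
Then $x_0=1$, $w_0=0$ and
\begin{equation}\label{w}
w_n\ge n\beta,\qquad w_n\cos^2(t_n+\gamma)=w_{n-1}+\beta,\qquad x_N^2-w_N=\frac{B\xi_N}{A_N}=\frac\beta{s^2}.
\end{equation}
For $1\le n\le N$ define
\[
a_n=\frac{\sqrt{w_n}}{x_n(1-\xi_n)},\qquad b_n=\frac{\xi_n\sqrt{w_n}}{1-\xi_n}.
\]
With this choice $\Phi_n(x_n)=w_n$ and $x_n\Phi_n'(x_n)=2B/A_n$. Since $x_n/x_{n-1}=\cos t_n/\cos(t_n+\gamma)$, we have the identity
\[
Q_n(x)=\cos^2(t_n+\gamma)\,\Phi_n\Bigl(\frac{x\,x_n}{x_{n-1}}\Bigr)+\bigl(a_nx\sin t_n-b_n\sin(t_n+\gamma)\bigr)^2 .
\]
The last square vanishes at $x=x_{n-1}$, by Lemma \ref{foc} and the relation $b_n=\xi_na_nx_n$. Consequently
\[
Q_n(x_{n-1})=w_{n-1}+\beta,\qquad x_{n-1}Q_n'(x_{n-1})=2B/A_{n-1}.
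\]
In particular $Q_1(1)=\beta$. Comparing values and derivatives of quadratics, we also obtain
\begin{align}
\Phi_{n-1}(x)+\beta-Q_n(x)&=(a_{n-1}^2-a_n^2)(x-x_{n-1})^2,\qquad 2\le n\le N,\label{tan1}\\
\Phi_N(x)+\beta/s^2-x^2&=(a_N^2-1)(x-x_N)^2.\label{tan2}
\end{align}
It remains to check the signs. Setting $x=0$ in (\ref{tan2}) gives $a_N>1$.

We show by backward induction that $s^2b_n^2\le\beta$ for $1\le n\le N$. By (\ref{w}) we have $b_N\sqrt{w_N}=\beta/s^2$ and $w_N\ge\beta/s^2$, which settles $n=N$. Suppose that $n\ge2$ and $\varepsilon=\beta-s^2b_n^2\ge0$. Write $x=x_{n-1}$, $w=w_{n-1}$ and $y=a_nx-cb_n$. Then $y^2=w+\varepsilon$ and
\[
b_{n-1}\sqrt w=\tfrac12x\Phi_{n-1}'(x)-\Phi_{n-1}(x)=\tfrac12xQ_n'(x)-Q_n(x)+\beta=cb_ny+\varepsilon .
\]
The Cauchy--Schwarz inequality and $w\ge\beta$ give
\[
s^2b_{n-1}^2w=(c\cdot sb_ny+s\cdot\varepsilon)^2\le(\beta-\varepsilon)(w+\varepsilon)+\varepsilon^2=\beta w-\varepsilon(w-\beta)\le\beta w .
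\]
This completes the induction.

Let $2\le n\le N$. At the point $x=cb_n/a_n$ we have $Q_n(x)=s^2b_n^2\le\beta$, so the left side of (\ref{tan1}) is nonnegative there. This point differs from $x_{n-1}$, because $Q_n(x_{n-1})>\beta$. Hence $a_{n-1}\ge a_n$, and the second condition in (\ref{cert}) holds. The third holds for $n=N$ by (\ref{tan2}), and it passes from $n$ to $n-1$ since
\[
\Phi_{n-1}(x)\ge Q_n(x)-\beta\ge c^2\Phi_n(x/c)-\beta\ge x^2-\beta/s^2 .\qedhere
\]
\end{proof}

We turn to rules with quantum memory. The next lemma builds one from a finite Blaschke product. It uses the model space of that product in the Hardy space $H^2$ of the unit disc (see \cite{gmr}).

\begin{lemma}\label{machine}
Let $0<\lambda\le1$ and $r=c/\sqrt\lambda$. Let $u$ be a Blaschke product of degree $m\ge1$ without a pole at $r$, and put
\[
h(z)=\frac{u(z)-u(r)}{z-r}=\sum_{j\ge0}h_jz^j .
\]
Suppose that $\|h\|^2=\sum_j|h_j|^2=\lambda/s^2$. Then there is a rule which repeats one operation on the incoming system and a memory of dimension $m$, and for which
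\[
\bP_\infty(\tau>n)=\lambda^n,\qquad\bP_k(\tau=k+j)=\lambda^{k-1}\frac{|h_j|^2}{\|h\|^2}\qquad(k\ge1,\ j\ge0).
\]
\end{lemma}
\begin{proof}
Write $u=u_1/u_2$ in lowest terms, so that $\deg u_1=m\ge\deg u_2$. The memory is
\[
\cK=H^2\ominus uH^2=\{v/u_2:\ v\text{ a polynomial of degree}<m\}.
\]
It contains $h$ and is orthogonal to the unit vector $u$. The backward shift $Sf=(f-f(0))/z$ is a contraction which maps $\cK\oplus\C u$ into $\cK$.

Write $\psi_0=c\psi_1+s\psi_1^\perp$. Define a partial isometry $J:\cK\otimes\C^2\to\cK\oplus\C u$ by
\[
J(f\otimes\psi_1)=f\quad(f\in\cK),\qquad J(h\otimes\psi_1^\perp)=\|h\|\,u,
\]
and by $J=0$ on the orthogonal complement of these vectors. Then
\[
J(h\otimes\psi_0)=ch+\sqrt\lambda\,u=\sqrt\lambda\,(rh+u)=\sqrt\lambda\,(u(r)+zh).
\]
So the contraction $T=SJ:\cK\otimes\C^2\to\cK$ satisfies
\[
T(h\otimes\psi_0)=\sqrt\lambda\,h,\qquad T(f\otimes\psi_1)=Sf .
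\]
Start the memory in the state $h/\|h\|$. At each step apply the instrument with Kraus operators $T$ (continue) and $(I-T^*T)^{1/2}$ (stop). Under $\bP_k$, the unnormalized memory state on $\{\tau>n\}$ is $\lambda^{n/2}h/\|h\|$ for $n<k$ and $\lambda^{(k-1)/2}S^{n-k+1}h/\|h\|$ for $n\ge k$. Its squared norm is $\bP_k(\tau>n)$, and the formulas follow.
\end{proof}

The matching upper bounds are as follows. The truncated square root in (a) is Landau's device \cite{lan}. Part (b) is an operator counterpart of Wald's identity for the square root of the likelihood ratio.

\begin{lemma}\label{conv}
Every quantum stopping rule satisfies the following inequalities.
\begin{enumerate}
\item[(a)] For $K\ge1$,
\[
\Bigl(\sum_{k=1}^K\bP_k(\tau=k+d)\Bigr)^{1/2}\le sG_d\sqrt{K+d}+c^{d+1}.
\]
\item[(b)] For $k\ge1$ and $N=k+d$,
\[
c^{d+1}\bP_\infty(\tau\ge k)\le\sum_{n=k}^{N}c^{N-n}\sqrt{\bP_k(\tau=n)\bP_\infty(\tau=n)}+\sqrt{\bP_k(\tau>N)\bP_\infty(\tau>N)} .
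\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a). We work in $(\C^2)^{\otimes N}$ with $N=K+2d$. Put $\|v\|_n^2=\langle v,(M_n\otimes I)v\rangle$, so that $\sum_{n\le N}\|v\|_n^2\le\|v\|^2$. Write $\psi_1=c\psi_0+s\psi_0^\perp$ and
\[
e_j=\psi_0^{\otimes(j-1)}\otimes\psi_0^\perp\otimes\psi_1^{\otimes(N-j)} .
\]
The vectors $e_1,\ldots,e_N,\Psi_\infty^N$ are orthonormal, and
\[
\Psi_k^N=s\sum_{j=0}^{N-k}c^je_{k+j}+c^{N-k+1}\Psi_\infty^N .
\]
For $j\le K+d$ let $v_j=\sum_{i=0}^d\ell_ie_{j+i}$, so that $\|v_j\|^2=G_d$. Let $\ell(z)=\sum_{i\le d}\ell_iz^i$. The coefficient of $z^j$ in $\ell(z)^2$ equals $c^j$ for $j\le d$ and lies in $[0,c^j]$ for $j>d$. Hence for $k\le K$
\[
\Psi_k^N=s\sum_{i=0}^d\ell_iv_{k+i}+\psi_0^{\otimes(k+d)}\otimes\rho_k,\qquad\|\rho_k\|\le c^{d+1}.
\]
Taking the seminorm $\|\cdot\|_{k+d}$ and using the Cauchy--Schwarz inequality, we get
\[
\sqrt{\bP_k(\tau=k+d)}\le s\Bigl(G_d\sum_{i=0}^d\|v_{k+i}\|_{k+d}^2\Bigr)^{1/2}+c^{d+1}\sqrt{\bP_\infty(\tau=k+d)} .
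\]
Now apply Minkowski's inequality in $k$ and note that
\[
\sum_{k=1}^K\sum_{i=0}^d\|v_{k+i}\|^2_{k+d}\le\sum_{j=1}^{K+d}\|v_j\|^2=(K+d)G_d .
\]

Part (b). We have $C_{k-1}\otimes I=\sum_{n=k}^NM_n\otimes I+C_N$. Take the matrix element between $\Psi_k^N$ and $\Psi_\infty^N$. The left side gives $c^{d+1}\bP_\infty(\tau\ge k)$, and the $n$th summand gives $c^{N-n}\langle\Psi_k^n,M_n\Psi_\infty^n\rangle$. Apply the Cauchy--Schwarz inequality to the positive forms $M_n$ and $C_N$.
\end{proof}

We can now state the main results. The first one solves problem (\ref{P1}).

\begin{theorem}\label{T1}
Let $0<c<1$. The value of problem (\ref{P1}) is $g(c)$. More precisely:
\begin{enumerate}
\item[(a)] For every model in $\cM(c)$, every estimator and every $K\ge1$,
\[
\sum_{k=1}^K\bP_k(\hth=k)\le g(c)\Bigl(K+\frac{c^2}{s^2}\Bigr),\qquad\bP(\hth=\theta)\le g(c)\Bigl(1+\frac{qc^2}{s^2}\Bigr).
\]
\item[(b)] Let $t$ attain (\ref{g}). Consider the Markov model on $\{0,1,2,\ldots\}$ with $\bP(X_0=i)=A_i/A$ and
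\[
f^0_i(i+1)=1-f^0_i(0)=\cos^2(t_{i+1}+\gamma),\qquad f^1_i(i+1)=1-f^1_i(0)=\cos^2t_{i+1}.
\]
It belongs to $\cM(c)$, and $\hth=1+\sup\{n:X_n=0\}$ satisfies $\bP_k(\hth=k)=g(c)$ for all $k$. The on-line rule $\tau=\inf\{n:X_n>d\}$ satisfies
\[
\bP(\tau=\theta+d)\ge g(c)-c^{2(d+1)}p/q .
\]
\item[(c)] Let $g_0(c)$ be the value of (\ref{P1}) restricted to models with i.i.d.\ segments. Then
\[
\lim_{c\to1}\frac{g(c)}{1-c^2}=e,\qquad\lim_{c\to1}\frac{g_0(c)}{1-c^2}=2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a). Use Lemmata \ref{bound} and \ref{sharp} with $N\ge\max\{K,s^{-2}\}$ and $n=K-1$, noting that $s^2\le\beta\le g(c)$. The Bayesian bound follows from
\begin{equation}\label{mix}
p^{k-1}q=\sum_{K\ge k}q^2p^{K-1},\qquad\sum_{K\ge1}q^2p^{K-1}=q,\qquad\sum_{K\ge1}Kq^2p^{K-1}=1 .
\end{equation}

Part (b). The affinity in state $i$ is
\[
\cos t_{i+1}\cos(t_{i+1}+\gamma)+\sin t_{i+1}\sin(t_{i+1}+\gamma)=c .
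\]
The law of $X_0$ is stationary for $f^0$, so $\bP_k(X_{k-1}=0)=1/A$. Given this event, the chain never returns to $0$ with probability $B$. Thus $\bP_k(\hth=k)=g(c)$. Together with (a) for $K\to\infty$, this gives the value of (\ref{P1}).

On $\{\hth=k\}$ we have $\tau=k+d$ unless $X_n>d$ for some $n\le k-2$. Each of these $k-1$ events has probability $\xi_{d+1}\le c^{2(d+1)}$, because $A_{i+1}\le c^2A_i$. It remains to use $\bE(\theta-1)=p/q$.

Part (c) is contained in Lemmata \ref{e} and \ref{iid} of the appendix.
\end{proof}

Part (a) also bounds the criterion of \cite{boj,ss} for any precision $d$. Put $c'=c^{2d+1}$ and $q'=1-p^{2d+1}$. Reveal $\theta$ modulo $2d+1$ and group the observations into blocks of that length, starting at the possible values of $\theta$. The blocks form a model in $\cM(c')$ with prior parameter $q'$, and an estimate with error at most $d$ identifies the block. Hence
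\[
\bP(|\hth-\theta|\le d)\le g(c')\Bigl(1+\frac{q'c'^2}{1-c'^2}\Bigr).
\]
We do not claim that this bound is sharp for $d\ge1$.

The second theorem solves problems (\ref{P2}) and (\ref{P3}).

\begin{theorem}\label{T2}
Consider the source with known pure states $\psi_0,\psi_1$ of overlap $c\in(0,1)$, and let $d\ge0$.
\begin{enumerate}
\item[(a)] The value of problem (\ref{P2}) is
\[
s^2G_d^2=(1-c^2)\Bigl(\sum_{j=0}^d\binom{2j}{j}^2\Bigl(\frac c4\Bigr)^{2j}\Bigr)^2 .
\]
A rule with memory of dimension $d+1$, which never stops before $\theta$, has this success probability for every $k$. Under the geometric prior
\[
s^2G_d^2\le\sup_\tau\bP(\tau=\theta+d)\le\bigl(sG_d\sqrt{1+qd}+c^{d+1}\sqrt q\bigr)^2 .
\]
\item[(b)] Let $0\le\alpha<1$, $\lambda=1-\alpha$, $r=c/\sqrt\lambda$ and
\[
\Sigma=\sum_{j=0}^dr^{2j},\qquad\delta=\frac{\lambda r^{d+1}-s\sqrt\alpha\,\Sigma}{\lambda+\alpha\Sigma}.
\]
For every $k$ the value of problem (\ref{P3}) is $1-(\delta^+)^2$. One rule with memory of dimension $d+1$ attains it for all $k$.
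\item[(c)] We have $g(c)<s^2G_\infty^2$. Hence for all large $d$ the rule in (a) has a greater guaranteed probability of identification than any strategy which measures each system on arrival, even if the latter may postpone its answer indefinitely.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a). Lemma \ref{conv}(a) with $K\to\infty$ bounds (\ref{P2}) by $s^2G_d^2$. With (\ref{mix}) and Minkowski's inequality it gives the Bayesian upper bound.

The coefficients of $\ell(z)=\sum_{j\le d}\ell_jz^j$ are positive and strictly decreasing. By the Enestr\"om--Kakeya theorem $\ell$ has no zeros in the closed unit disc. So
\[
u(z)=\frac{z-c}{1-cz}\cdot\frac{z^d\ell(1/z)}{\ell(z)}
\]
is a Blaschke product of degree $d+1$. With $\lambda=1$ in Lemma \ref{machine} we have
\[
h(z)=\frac{z^d\ell(1/z)}{(1-cz)\,\ell(z)},\qquad\|h\|^2=\Bigl\|\frac1{1-cz}\Bigr\|^2=\frac1{s^2}.
\]
The series $1/(1-cz)$ and $\ell(z)^2$ agree up to order $d$. Therefore $h_d$ is the coefficient of $z^d$ in $z^d\ell(1/z)\ell(z)$, which is $G_d$. The rule of Lemma \ref{machine} has no false alarms, and $\bP_k(\tau=k+d)=s^2G_d^2$.

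Part (b). Put $R=r^{d+1}$ and define $\eta\in[0,\pi/2)$ by $\tan^2\eta=\alpha\Sigma/\lambda$. Since $1-R^2=(\lambda-c^2)\Sigma/\lambda$, we have
\begin{equation}\label{id}
1+\tan^2\eta-R^2=s^2\Sigma/\lambda>0 .
\end{equation}
Thus $R\cos\eta=\sin\zeta$ for some $\zeta\in(0,\pi/2)$, and (\ref{id}) gives $\delta=\sin(\zeta-\eta)$.

Take an admissible rule. By adding an independent random alarm we can make its false alarm hazard equal to $\alpha$ at every step. This does not decrease the conditional probability in (\ref{P3}). For the modified rule write $\bP_k(\tau>k+d\mid\tau\ge k)=\sin^2x$ with $x\in[0,\pi/2]$. Dividing the inequality of Lemma \ref{conv}(b) by $\lambda^{k-1}\lambda^{(d+1)/2}$, we obtain
\[
R\le\sqrt{\frac\alpha\lambda}\sum_{j=0}^dr^{d-j}\sqrt{\bP_k(\tau=k+j\mid\tau\ge k)}+\sin x\le\tan\eta\cos x+\sin x .
\]
So $\sin\zeta\le\sin(x+\eta)$, whence $x\ge\zeta-\eta$ and $\sin x\ge\delta^+$. This is the upper bound.

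Suppose that $\delta\ge0$. Then $\delta<1$ and $R-\delta=\tan\eta\sqrt{1-\delta^2}$. By (\ref{id}),
\[
(1-\delta R)^2=(R-\delta)^2+(1-R^2)(1-\delta^2)=(1-\delta^2)s^2\Sigma/\lambda>0 .
\]
In Lemma \ref{machine} take
\[
u(z)=\frac{z^{d+1}-\delta}{1-\delta z^{d+1}},\qquad h(z)=\frac{1-\delta^2}{1-\delta R}\cdot\frac{\sum_{j=0}^dr^{d-j}z^j}{1-\delta z^{d+1}} .
\]
Then $\|h\|^2=(1-\delta^2)\Sigma/(1-\delta R)^2=\lambda/s^2$, as required. The rule has hazard $\alpha$. Since $h_{j+d+1}=\delta h_j$, it satisfies $\bP_k(\tau>k+d\mid\tau\ge k)=\delta^2$ for every $k$.

Suppose that $\delta<0$. The number $\delta$ is continuous in $\alpha$ and equals $c^{d+1}$ at $\alpha=0$. So it vanishes at some smaller hazard, and the rule for that hazard detects in time with certainty.

Part (c) follows from Lemma \ref{gap} of the appendix, Lemma \ref{link} and Theorem \ref{T1}.
\end{proof}

By Lemma \ref{link} the upper bounds in (a) and (b) hold for every model in $\cM(c)$. By Uhlmann's theorem (see \cite{nc}) they also hold for a source switching between two mixed states of root fidelity at least $c$. We do not determine the optimum for a given mixed pair.

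\section{Example}\label{ex}
For $d=0$ the rule of Theorem \ref{T2}(a) has no memory. It measures in the basis $\psi_0,\psi_0^\perp$ and stops at the first outcome $\psi_0^\perp$. For $d=1$ the memory is one qubit and
\[
h(z)=\frac{z+c/2}{(1-cz)(1+cz/2)}=\frac c2+\Bigl(1+\frac{c^2}4\Bigr)z+\cdots .
\]
One qubit and one step of delay thus raise the success probability from $1-c^2$ to $(1-c^2)(1+c^2/4)^2$. Further values are given in the table. The entry $0.673$ comes from a numerical maximization in (\ref{g}), with $(\tan t_n)\approx(0.47,0.09,0.04,0.02,\ldots)$.

\begin{center}
\begin{tabular}{lcc}
 & value for $c^2=1/2$ & $\lim_{c\to1}\text{value}/(1-c^2)$\\ \hline
i.i.d.\ signs of Lemma \ref{iid} & 0.586 & 2\\
best dependent sequence & 0.673 & $e$\\ \hline
quantum rule, $d=0$ & 0.500 & 1\\
quantum rule, $d=1$ & 0.633 & 1.563\\
quantum rule, $d=3$ & 0.687 & 2.215\\
quantum rule, $d=6$ & 0.696 & 2.804\\
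quantum rule, $d\to\infty$ & 0.697 & $\infty$
\end{tabular}
\end{center}

Since $2.804>e$, for all sufficiently faint changes three qubits of memory and a delay of six steps beat every strategy which measures on arrival.

In problem (\ref{P3}), when $\alpha<s^2$ and $\delta\ge0$, the least probability of a miss $\delta^2$ is given by
\[
\operatorname{artanh}\delta+\operatorname{artanh}\sqrt{\frac{\alpha}{1-c^2}}=\operatorname{artanh}\Bigl[\Bigl(\frac c{\sqrt{1-\alpha}}\Bigr)^{d+1}\Bigr].
\]
Both ends of this curve are reached without quantum memory. For $\alpha=0$ one stops at the first outcome $\psi_0^\perp$. For $\delta=0$, which means $\lambda=s^2\Sigma$, one measures in the basis $\psi_1,\psi_1^\perp$ and stops after a run of $d+1$ outcomes $\psi_1$. The initial run length $j\le d$ is drawn with probability $r^{2j}/\Sigma$.

\appendix
\section{Lemmata}
\begin{lemma}\label{e}
We have $g(c)\le e\log(1/c^2)$ for all $c$, and $g(c)\sim e(1-c^2)$ as $c\to1$.
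\end{lemma}
\begin{proof}
For $\sigma\ge0$ define $v=v(\sigma)\in(0,1]$ by $v-1-\log v=\sigma$. Then $v'=-v/(1-v)$ for $\sigma>0$. Put $a=e^{v/2}$ and $b=\sqrt{ev}$. Fix $x,\sigma_0\ge0$ and let
\[
\varphi(\sigma)=a^2x^2-2e^{-(\sigma-\sigma_0)/2}abx+b^2 .
\]
For $\sigma>\sigma_0$,
\[
\varphi'=\frac{-va^2x^2+2e^{-(\sigma-\sigma_0)/2}abx-ev}{1-v}\le e-\frac{(\sqrt v\,ax-\sqrt e)^2}{1-v}\le e .
\]
Let $\kappa=\log(1/c^2)$, $a_n=a(n\kappa)$ and $b_n=b(n\kappa)$. Integration from $\sigma_0=(n-1)\kappa$ to $n\kappa$ gives $Q_n\le\Phi_{n-1}+e\kappa$ for $n\ge1$. Moreover $\Phi_0(1)=0$, and
\[
(ax-b)^2-x^2\ge-\frac{b^2}{a^2-1}=-\frac{ev}{e^v-1}\ge-e .
\]
So Lemma \ref{bound} applies for every $N$ with $\beta=e\kappa$ and $C=e$. For the chain of Theorem \ref{T1}(b) it gives $g(c)\le e\kappa$.

For the lower bound fix $\sigma_0>0$. Put $v_0=v(\sigma_0)$ and $\omega(\sigma)=-v'(\sigma_0+\sigma)$. The function $\omega$ is bounded and decreasing, and $(\log\omega)'=-(1+\omega)^2$. Take $t_n=\gamma\,\omega(n\gamma^2)$, which is admissible for small $\gamma$. As $\gamma\to0$, Riemann sums give
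\[
B\to\exp\Bigl(-\int_0^\infty\omega^2\Bigr)=\exp\Bigl(-\int_0^{v_0}\frac{v\,dv}{1-v}\Bigr)=(1-v_0)e^{v_0}
\]
and
\[
A_{\lfloor\sigma/\gamma^2\rfloor}\to\exp\Bigl(-\int_0^\sigma(1+\omega)^2\Bigr)=\frac{\omega(\sigma)}{\omega(0)} .
\]
Since $A_n\le c^{2n}\le e^{-n\gamma^2}$, dominated convergence yields $\gamma^2A\to v_0/\omega(0)=1-v_0$. Thus $\liminf g(c)/\gamma^2\ge e^{v_0}$. Let $\sigma_0\to0$ and use $\gamma^2\sim\kappa\sim1-c^2$.
\end{proof}

\begin{lemma}\label{iid}
We have $2s^2/(1+s)\le g_0(c)\le4(1-c)$.
\end{lemma}
\begin{proof}
We use the notation from the proof of Lemma \ref{bound}. By (\ref{rec}) and (\ref{aff}),
\[
\int(z_{n+1}-y_{n+1})^2\le\int(z_n-y_n)^2+2(1-c)\int z_ny_n .
\]
For i.i.d.\ segments, the ratios $L_n^k/L_n^{n+1}$ with $k=n+1,n,\ldots,1$ form under $\bP_\infty$ a nonnegative supermartingale starting from one. Hence $\bP_\infty(z_n/y_n>x)\le x^{-2}$, and $\int z_ny_n=\bE_\infty(z_n/y_n)\le2$. It follows that $\int z_n^2\le4(1-c)n+3$. Now (\ref{ml}) gives the upper bound.

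For the lower bound let $X_n=\pm1$, with mean $-s$ before the change and $s$ after it. The affinity is $c$. Let $\hth-1$ be the first $n\ge0$ at which $X_1+\cdots+X_n$ attains its overall minimum. A simple random walk with drift $s$ stays strictly positive with probability $s$, and stays nonnegative with probability $2s/(1+s)$. Applying this backwards and forwards from $k-1$ gives $\bP_k(\hth=k)\ge2s^2/(1+s)$.
\end{proof}

\begin{lemma}\label{gap}
For every $c\in(0,1)$ we have $g(c)<s^2G_\infty^2$.
\end{lemma}
\begin{proof}
We use the theorem of Sent\'{\i}s et al.\ \cite{sbc}: the largest success probability of a measurement discriminating the equally likely states $\Psi_1^N,\ldots,\Psi_N^N$ tends to $s^2G_\infty^2$ as $N\to\infty$. It suffices to exceed $g(c)$ by a fixed amount for all even $N$.

Take the chain of Theorem \ref{T1}(b), and let $p_k$ be the law of $(X_0,\ldots,X_N)$ under $\bP_k$. All one-step affinities equal $c$, so $\langle\sqrt{p_k},\sqrt{p_l}\rangle=c^{|k-l|}$. Hence an isometry maps each $\Psi_k^N$ to $\sqrt{p_k}$. The estimator $\hth_N=1+\max\{n\le N:X_n=0\}$ is correct with probability at least $g(c)$ for each $k\le N$.

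For even $k\le N$ let $D_k=\{\hth_N\in\{k-1,k\}\}$, and let $\varphi,\chi$ be the restrictions of $\sqrt{p_{k-1}},\sqrt{p_k}$ to $D_k$. First measure only which of the disjoint sets $D_k$ occurs. Then decide between $k-1$ and $k$ by Helstrom's measurement \cite{hel}. The sum of the two success probabilities is
\[
\tfrac12\bigl(\|\varphi\|^2+\|\chi\|^2+\|\varphi-\chi\|\,\|\varphi+\chi\|\bigr).
\]
For $\hth_N$ this sum is at most $\frac12\bigl(\|\varphi\|^2+\|\chi\|^2+\sum|\varphi^2-\chi^2|\bigr)$.

Let $\nu$ be the measure with weights $(\varphi+\chi)^2$, whose mass is at most $4$. Put $\rho=|\varphi-\chi|/(\varphi+\chi)\le1$ on its support. The gain over $\hth_N$ is at least
\[
\tfrac12\Bigl(\sqrt{\nu(1)\nu(\rho^2)}-\nu(\rho)\Bigr)\ge\frac{\nu(1)\nu(\rho^2)-\nu(\rho)^2}{16}=\frac1{32}\iint\bigl(\rho(x)-\rho(y)\bigr)^2\,\nu(dx)\,\nu(dy).
\]
By Lemma \ref{foc} all $A_i$ and all $t_i$ are positive. The event $\{X_{k-2}=i,\ \hth_N=k\}$ has $\nu$-measure at least $A_is^2B/A>0$. On this event
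\[
\varphi/\chi=\sin t_{i+1}/\sin(t_{i+1}+\gamma)\in(0,1).
\]
Since $B>0$, we have $t_i\to0$. So $\rho$ takes different values on two such events, whose indices can be fixed independently of $k$ and $N$. The gain is therefore at least some $\varepsilon>0$ depending only on $c$. The average success probability is at least $g(c)+\varepsilon/2$, which proves the lemma.
\end{proof}

\end{document}
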